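\documentclass[twocolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{remark}{\bf Remark}
\newtheorem{assumption}{\bf Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\sg}[1]{#1^{\langle\alpha-1\rangle}}
\newcommand{\tn}[1]{\lvert\!\lvert\!\lvert #1\rvert\!\rvert\!\rvert}

\begin{document}

\title{Server Free Wireless Federated Learning:\\ A Short Proof of the Convergence Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

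\begin{abstract}
We give a short, self-contained proof of the theorem of Yang, Chen, and Quek that server free wireless federated learning converges at rate $1/k^{\alpha-1}$ under interference with a finite moment of order $\alpha$.
The proof expands the error once and runs an induction.
It needs no matrix contraction theorem, no asymptotic lemma of Chung, and no auxiliary sequence of iterates.
We keep the original norm, the whole range of learning rates, and the leading factor $4$, and we weaken the assumption on the gradients.
The bound holds in every round.
Three expressions in the printed constant must be corrected for this to be true, as we show by counterexamples.
The same argument covers the zero-wait algorithm.
\end{abstract}

\section{Introduction}
\subsection{Motivation}
In server free wireless federated learning (SFWFL), proposed by Yang, Chen, and Quek \cite{YCQ22}, a group of user equipments (UEs) trains a model through an access point (AP) that does no computing.\footnote{All statements about \cite{YCQ22} concern the arXiv text. We have not examined the journal version \cite{YCQ24}.}
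A round has three parts: ($a$) the UEs run stochastic gradient descent (SGD) locally, ($b$) their accumulated gradients add up over the air, and ($c$) the distorted sum returns to the UEs and takes the place of the local gradients.
The main result, \cite[Theorem~1]{YCQ22}, asserts that the learning rate $\theta/k$ with $\theta>\frac{\alpha-1}{ML}$ yields
\begin{align}\label{eq:printed}
&\E\big[\|\bw_k-\bw^*\|_\alpha^\alpha\big]\nonumber\\
&\le\frac{4\theta^\alpha\Big(C+d^{1-\frac1\alpha}G^\alpha M^\alpha\big(\lambda^\alpha M^\alpha+\frac{\sigma^\alpha}{N^{\alpha/2}}\big)\Big)}{(\mu ML-\alpha+1)\,k^{\alpha-1}},
\end{align}
with the symbols of Table~\ref{tab:notation}.
Its proof splits the update into four pieces and imports three results: a Taylor-type inequality \cite{Kra69}, a contraction theorem for $\alpha$-positive definite matrices \cite{WGZ21}, and Chung's lemma \cite{Chu54}.
For ordinary SGD with finite variance, one only expands a square and runs an induction.
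We therefore ask:

\smallskip\noindent\textbf{Question-1:} \textit{Does that short argument survive local steps, fading, and heavy-tailed interference?}\smallskip

The statement also needs care.
Chung's lemma is asymptotic, whereas \eqref{eq:printed} places no condition on $k$.
Moreover, local steps bias the aggregated gradient, and the expansion in \cite{YCQ22} omits the term that is linear in this bias.
Hence a second question:

\smallskip\noindent\textbf{Question-2:} \textit{Which form of \eqref{eq:printed} is true, and in which rounds?}

\subsection{Main Contributions}
Our answers rest on one observation.
The assumption on the gradients already bounds the error in every round, before any recursion is written.
This crude bound controls the bias of the local steps.
It also proves the theorem outright in the early rounds, where the learning rate is too large for an induction to work.
\begin{itemize}
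\item We prove the convergence bound for all $k\ge1$ and all $\theta>\frac{\alpha-1}{ML}$ (Theorem~\ref{thm:main}). The complete proof consists of two elementary lemmas and Appendix~A.
\item We show that \eqref{eq:printed} is false as printed. Our bound has $\theta ML$ for $\mu ML$, $d^{1-\alpha/2}$ for $d^{1-1/\alpha}$, and $\max\{1,\theta\lambda M\}$ for $\lambda^\alpha M^\alpha$. None of the three printed expressions can be retained. For $\alpha<2$ and large $k$, we also recover \eqref{eq:printed} itself under the original hypotheses, whenever its right side is positive (Corollary~\ref{cor:large}).
\item We obtain the zero-wait bound \cite[Theorem~2]{YCQ22} by the same argument, with the corresponding corrections (Theorem~\ref{thm:zw}).
\end{itemize}

\subsection{Outline}
Section~II credits earlier work, and Section~III fixes the model.
Sections~IV and~V treat the two algorithms.
Section~VI gives the counterexamples, and Section~VII concludes.

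Throughout, $1<\alpha\le2$ and $\|\cdot\|$ is the Euclidean norm.
We have $\|\bv\|_\alpha\le\delta\|\bv\|$ on $\R^d$, where $\delta=d^{1/\alpha-1/2}$.
The vector $\sg{\bv}$ has entries $\mathrm{sgn}(v_j)|v_j|^{\alpha-1}$, so $\alpha\sg{\bv}$ is the gradient of the convex function $\|\bv\|_\alpha^\alpha$.
For a random vector or scalar we use the norm $\tn{\bx}=(\E\|\bx\|_\alpha^\alpha)^{1/\alpha}$.
H\"older's inequality then reads
\begin{align}\label{eq:holder}
\big|\E\langle\sg{\bx},\by\rangle\big|\le\tn{\bx}^{\alpha-1}\,\tn{\by}.
\end{align}

\section{Related Works}
Our proof draws on two lines of work, \textit{SGD with bounded gradients} and \textit{SGD under heavy tails}.

\subsubsection{SGD with bounded gradients}
The model for our argument is the induction for the $1/k$ rate in \cite{NJLS09,RSS12}.
Rakhlin, Shamir, and Sridharan \cite{RSS12} start that induction by bounding the initial error through the gradient bound.
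We use their observation in every round.
Bounding local drift by the sum of the local steps is standard for local SGD \cite{Sti19}.
The tension between bounded gradients and strong convexity, which underlies Corollary~\ref{cor:large}($b$), is discussed in \cite{NND18}.

\subsubsection{SGD under heavy tails}
Wang et al.\ \cite{WGZ21} introduced $\alpha$-positive definiteness, and \cite{YCQP22,YCQ22} carried their method to over-the-air learning.
The closest argument to ours is that of Fatkhullin, H\"ubler, and Lan \cite[Theorem~4.2]{FHL25}.
They expand the $\alpha$-th power of the Euclidean distance along a whole SGD step, an idea we adopt.
They cite a smoothness theorem \cite{RN20} for the expansion and sum the recursion for the particular learning rate $2/(\mu k)$.
Chandak et al.\ \cite{CYOB26} reach the same order through an averaged noise sequence and auxiliary iterates, and Yamada et al.\ \cite{YSI26} do so under H\"older smoothness.
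These three results involve neither local steps nor fading, and they do not give the $\alpha$-norm constant in \eqref{eq:printed}.

\begin{table}
\caption{Notation Summary}\label{tab:notation}
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c p{5.7cm}}
\hline
\textbf{Notation} & \textbf{Definition}\\
\hline
$N$; $d$ & Number of UEs; model dimension\\
$M$; $D$ & Local steps per round; delay in rounds\\
$\mu$; $\lambda$ & Strong convexity; smoothness\\
$L$; $G$ & Curvature in the $\alpha$-norm; gradient bound\\
$\sigma^2$; $C$ & Fading variance; interference moment bound\\
$\eta_k$; $\rho$ & Learning rate $\theta/k$; $\max\{1,\theta\lambda M\}$\\
\hline
\end{tabular}
\end{table}

\section{System Model}
UE $n$ has a loss $f_n:\R^d\to\R$, and $\bw^*$ minimizes $f=\frac1N\sum_{n=1}^Nf_n$.
In round $k$, UE $n$ starts from a point $\bw^n_{k,1}$ and computes
\begin{align}\label{eq:local}
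\bw^n_{k,i+1}=\bw^n_{k,i}-\eta_k\bg^n_{k,i},\qquad i=1,\dots,M,
\end{align}
where $\bg^n_{k,i}$ is a stochastic gradient of $f_n$ at $\bw^n_{k,i}$, formed from a fresh sample.
It transmits $\bar\bg^n_k=\sum_{i=1}^M\bg^n_{k,i}$, and the AP returns
\begin{align}\label{eq:air}
\tilde\bg_k=\frac1N\sum_{n=1}^Nh_{n,k}\,\bar\bg^n_k+\bxi_k.
\end{align}
The fading gains $h_{n,k}$ have mean $1$ and variance $\sigma^2$.
The interference $\bxi_k$ is symmetric, with $\E\|\bxi_k\|_\alpha^\alpha\le C$.
The common initial point $\bw_0$, the samples, the gains, and the interference vectors are mutually independent.

In \cite{YCQ22}, the interference is also taken to be $\alpha$-stable.
We need only symmetry and the moment bound.
A stable law of index $\alpha_0<2$ has an infinite moment of order $\alpha_0$, so for such interference the results should be applied with $\alpha<\alpha_0$.

\section{Convergence of Server Free Training: Vanilla Version}
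\subsection{Design}
All UEs begin round $k$ at the same point $\bw^n_{k,1}=\bw_k$.
The recursion analyzed in \cite[Appendix~A]{YCQ22} is
\begin{align}\label{eq:update}
\bw_1=\bw_0,\qquad\bw_{k+1}=\bw_k-\eta_k\tilde\bg_k.
\end{align}

\subsection{Analysis}
\subsubsection{Preliminary Assumptions}
We work under four conditions, each implied by the hypotheses of \cite{YCQ22}.

\begin{assumption}\label{as:convex}
\textit{Each $f_n$ is $\mu$-strongly convex.}
\end{assumption}

\begin{assumption}\label{as:smooth}
\textit{Each $\nabla f_n$ is $\lambda$-Lipschitz.}
\end{assumption}

For convex functions, this is equivalent to the quadratic upper bound that defines $\lambda$-smoothness in \cite{YCQ22}; see \cite[Theorem~2.1.5]{Nes04}.

\begin{assumption}\label{as:grad}
\textit{Given the past, $\bg^n_{k,i}$ has mean $\nabla f_n(\bw^n_{k,i})$. There is $G>0$ such that, for all $k$ and $i$,
\begin{align}
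\tn{\Gamma_{k,i}}\le G,\quad\text{where }\ \Gamma_{k,i}^2=\frac1N\sum_{n=1}^N\|\bg^n_{k,i}\|^2.
\end{align}}
\end{assumption}

By Jensen's inequality, this follows from the condition $\E\|\bg^n_{k,i}\|^2\le G^2$ of \cite{YCQ22}.
Unlike that condition, it allows interference of infinite variance (Section~VI).

\begin{assumption}\label{as:pd}
\textit{The function $f$ is twice differentiable, and there is $L>0$ such that, for all $\bw,\bv\in\R^d$,
\begin{align}\label{eq:pd}
\alpha\langle\sg{\bv},\nabla^2f(\bw)\bv\rangle\ge L\|\bv\|_\alpha^\alpha.
\end{align}}
\end{assumption}

This is $\alpha$-positive definiteness with margin $L$.
The constant $L$ in \eqref{eq:printed} is specified by requiring $\|\boldsymbol I-t\boldsymbol H\|_\alpha^\alpha\le1-Lt$ for small $t>0$ and every Hessian $\boldsymbol H$ of $f$.
Any such $L$ satisfies \eqref{eq:pd}, because convexity gives
\begin{align*}
\|\bv\|_\alpha^\alpha-\alpha t\langle\sg{\bv},\boldsymbol H\bv\rangle
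&\le\|\bv-t\boldsymbol H\bv\|_\alpha^\alpha\\
&\le(1-Lt)\|\bv\|_\alpha^\alpha.
\end{align*}

\subsubsection{Convergence Rate of SFWFL}
The first lemma is classical.
Inequality \eqref{eq:clarkson} is Clarkson's \cite{Cla36}, and its use for symmetric noise goes back to \cite{vBE65}.
Versions of \eqref{eq:taylor} with other constants appear in \cite{Kra69,RN20}.

\begin{lemma}\label{lem:norm}
\textit{For all $\bx,\by\in\R^d$,
\begin{align}
&\|\bx+\by\|_\alpha^\alpha+\|\bx-\by\|_\alpha^\alpha\le2\|\bx\|_\alpha^\alpha+2\|\by\|_\alpha^\alpha,\label{eq:clarkson}\\
&\|\bx-\by\|_\alpha^\alpha\le\|\bx\|_\alpha^\alpha-\alpha\langle\sg{\bx},\by\rangle+2\|\by\|_\alpha^\alpha.\label{eq:taylor}
\end{align}}
\end{lemma}
\begin{IEEEproof}
Since $t^{\alpha/2}$ is concave and subadditive, each coordinate satisfies
\[
|x+y|^\alpha+|x-y|^\alpha\le2(x^2+y^2)^{\alpha/2}\le2|x|^\alpha+2|y|^\alpha.
\]
This proves \eqref{eq:clarkson}.
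Subtracting the tangent inequality $\|\bx+\by\|_\alpha^\alpha\ge\|\bx\|_\alpha^\alpha+\alpha\langle\sg{\bx},\by\rangle$ gives \eqref{eq:taylor}.
\end{IEEEproof}

\begin{lemma}\label{lem:seq}
\textit{Let $c>\alpha-1$, $K\ge0$, and $A_k=\frac{K}{(c-\alpha+1)k^{\alpha-1}}$. Then
\begin{align}
K/c^\alpha&\le A_k&&\text{for }k\le c+1,\label{eq:base}\\
(1-c/k)A_k+K/k^\alpha&\le A_{k+1}&&\text{for }k\ge c.\label{eq:step}
\end{align}}
\end{lemma}
\begin{IEEEproof}
The arithmetic--geometric mean inequality with weights $1/\alpha$ and $1-1/\alpha$ gives
\[
(t-\alpha+1)(t+1)^{\alpha-1}\le t^\alpha\qquad(t\ge\alpha-1).
\]
Taking $t=c$ proves \eqref{eq:base}.
The left side of \eqref{eq:step} equals $\frac{K(k-\alpha+1)}{(c-\alpha+1)k^\alpha}$, so taking $t=k$ proves \eqref{eq:step}.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
\textit{Let Assumptions \ref{as:convex}--\ref{as:pd} hold, let $\eta_k=\theta/k$ with $\theta>\frac{\alpha-1}{ML}$, and put $\rho=\max\{1,\theta\lambda M\}$. For every $k\ge1$, the iterates \eqref{eq:update} satisfy
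\begin{align}\label{eq:main}
&\E\big[\|\bw_k-\bw^*\|_\alpha^\alpha\big]\nonumber\\
&\le\frac{4\theta^\alpha\Big(C+d^{1-\frac\alpha2}G^\alpha M^\alpha\big(\rho+\frac{\sigma^\alpha}{N^{\alpha/2}}\big)\Big)}{(\theta ML-\alpha+1)\,k^{\alpha-1}}.
\end{align}}
\end{theorem}
\begin{IEEEproof}
The three steps are in Appendix~A.
\end{IEEEproof}

\begin{remark}
\textit{If $\theta\le1\le\lambda M$, then $\rho\le\lambda^\alpha M^\alpha$. If $\alpha\ge\sqrt2$, then $d^{1-\alpha/2}\le d^{1-1/\alpha}$. When both hold, \eqref{eq:main} implies \eqref{eq:printed} in every round with only the denominator corrected. The condition $\eta_k\le1$ is used tacitly in \cite{YCQ22}, whose drift estimate discards a factor $\eta_k^\alpha$.}
\end{remark}

\begin{remark}
\textit{The order of convergence does not depend on Assumption~\ref{as:pd}. By the parallelogram law, Lemma~\ref{lem:norm} also holds for the Euclidean norm, with $\|\bx\|^{\alpha-2}\bx$ in place of $\sg{\bx}$. Strong convexity then supplies \eqref{eq:mono} below with $L=\alpha\mu$. The same proof bounds $\E\|\bw_k-\bw^*\|^\alpha$ by the right side of \eqref{eq:main}, with this $L$ and with $d$ replaced by $1$.}
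\end{remark}

One may also read \eqref{eq:printed} as a claim about large $k$ only. The next result covers that reading.

\begin{corollary}\label{cor:large}
\textit{In the setting of Theorem~\ref{thm:main}:}

\textit{($a$) For all large $k$, \eqref{eq:main} holds with $\rho$ replaced by $1$.}

\textit{($b$) Let $\alpha<2$. Suppose, as in \cite{YCQ22}, that $\E\|\bg^n_{k,i}\|^2\le G^2$ and that the $\bxi_k$ share one law. Then that law has finite variance, and $\E\|\bw_k-\bw^*\|_\alpha^\alpha=o(k^{1-\alpha})$. In particular, \eqref{eq:printed} holds for all large $k$ whenever its right side is positive.}
\end{corollary}
\begin{IEEEproof}
Both parts are derived in Appendix~B.
\end{IEEEproof}

\section{Convergence of Server Free Training: Zero-Wait Version}
\subsection{Design}
Now the aggregate arrives $D\ge1$ rounds late, and the UEs keep computing in the meantime, as in delayed gradient averaging \cite{ZLL21}.
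UE $n$ starts round $k$ at $\bw^n_{k,1}=\bw^n_k$, where $\bw^n_1=\bw_0$ and
\begin{align}\label{eq:zw}
\bw^n_{k+1}=\bw^n_k-\eta_k\bar\bg^n_k-\eta_{k-D}\big(\tilde\bg_{k-D}-\bar\bg^n_{k-D}\big).
\end{align}
The last term is absent for $k\le D$.
The average $\bar\bw_k=\frac1N\sum_n\bw^n_k$ then obeys the recursion analyzed in \cite[Section~V-B]{YCQ22}.

\subsection{Analysis}
The delay enlarges the drift but leaves the plan of the proof unchanged.

\begin{theorem}\label{thm:zw}
\textit{Let the iterates follow \eqref{eq:zw}, with the assumptions and learning rate of Theorem~\ref{thm:main}. For every $k\ge1$, $\E\|\bar\bw_k-\bw^*\|_\alpha^\alpha$ is at most
\begin{align*}
\frac{4\theta^\alpha\Big(C+d^{1-\frac\alpha2}G^\alpha M^\alpha\big(2^\alpha(1+D)^\alpha\rho^\alpha+\frac{\sigma^\alpha}{N^{\alpha/2}}\big)\Big)}{(\theta ML-\alpha+1)\,k^{\alpha-1}}.
\end{align*}}
\end{theorem}
\begin{IEEEproof}
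Appendix~C adapts the three steps.
\end{IEEEproof}

This is \cite[Theorem~2]{YCQ22} with $\rho$ in place of $\lambda M$ and the same corrections to the denominator and the power of $d$.
The case $D=1$ corresponds to \cite[Corollary~1]{YCQ22}.

\section{Examples}
\subsection{Exact Results}
All four examples have $N=M=1$, $h_{1,k}=1$, and $\bw^*=0$.
In the first three, $G$ and $L$ are admissible in the sense of \cite{YCQ22}.

\subsubsection{The denominator}
Let $\alpha=2$, $d=1$, $f(w)=w^2/2$, and $w_0=0$, with exact gradients and standard Gaussian interference.
Take $\theta=0.55$ and $L=1.9$.
Then $a_k=\E w_k^2$ obeys $a_{k+1}=(1-\theta/k)^2a_k+\theta^2/k^2$.
Thus $a_k\le1$, and we may take $\mu=\lambda=C=G=1$.
Solving the recursion gives
\[
a_k=\sum_{j<k}\frac{\theta^2}{j^2}\prod_{j<l<k}\Big(1-\frac\theta l\Big)^2\sim\frac{\theta^2}{(2\theta-1)k}=\frac{10\,\theta^2}{k}.
\]
The right side of \eqref{eq:printed} is below $9\theta^2/k$.
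So $\mu ML$, presumably a misprint for $\theta ML$, cannot stay.

\subsubsection{The sampling noise}
Let $\alpha=2$, $d=1$, $f(w)=w^2/10$, $w_0=0$, and $C=0$.
Let the stochastic gradient be $w/5\pm1$ with a fair sign, and take $\theta=5$ and $L=0.3$.
Then $w_{k+1}$ is the mean of $k$ independent variables $\pm5$.
Hence $\E w_k^2=25/(k-1)$ for $k\ge2$, and $G^2=2$.
Even with the corrected denominator, \eqref{eq:printed} gives $16/k$.
So $\lambda^\alpha M^\alpha$ cannot stay, because sampling noise does not vanish with $\lambda$.

\subsubsection{The dimension}
Let $\alpha<\sqrt2$, $f(\bw)=\|\bw\|^2/2$, and $\bw_0=d^{-1/2}(1,\dots,1)$, with exact gradients and $C=0$.
Take $\theta=L=\mu=\lambda=G=1$.
At $k=1$, \eqref{eq:printed} claims that $d^{1-\alpha/2}\le4d^{1-1/\alpha}/(2-\alpha)$.
This fails for large $d$.

\subsubsection{Infinite variance}
Let $f(\bw)=\|\bw\|^2/2$, $\bw_0=0$, $\theta=1$, and $L=\alpha$, with exact gradients.
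Let the interference entries be i.i.d.\ symmetric stable of index $\alpha_0\in(\alpha,2)$, and put $C=\E\|\bxi_1\|_\alpha^\alpha$.
Then $\bw_{k+1}=-\frac1k\sum_{j\le k}\bxi_j$, so
\[
\E\|\bw_{k+1}\|_\alpha^\alpha=C\,k^{-\alpha(1-1/\alpha_0)}.
\]
Assumption~\ref{as:grad} holds with $G=C^{1/\alpha}$, and Theorem~\ref{thm:main} applies.
Letting $\alpha_0$ decrease to $\alpha$ shows that its exponent $\alpha-1$ cannot be improved.

\subsection{Discussions}
\subsubsection{Why no contraction theorem is needed}
The proof in \cite{YCQ22} expands around the point reached by an exact gradient step.
It must then show that this step contracts the $\alpha$-norm, which is true only for small learning rates.
We expand around the current point.
The linear term is then the very expression that defines $\alpha$-positive definiteness, and the resulting recursion is valid in every round.

\subsubsection{Why no asymptotic lemma is needed}
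Chung's lemma serves to forget the initial error.
By \eqref{eq:base}, the crude bound already lies below the target until the coefficient $1-\theta ML/k$ becomes positive.
The induction thus starts with no excess to forget.

\section{Conclusion}
The convergence theorem for SFWFL follows from a crude bound on the error, one expansion, and an induction.
Once its constant is corrected, it holds from the first round, with or without delay, under hypotheses that admit interference of infinite variance.
We have not optimized the constant.
In particular, we do not know whether the term $\theta\lambda M$ in $\rho$, which disappears for large $k$, is needed in the earlier rounds.

\appendices
\section{Proof of Theorem~\ref{thm:main}}
Write $\Delta_k=\bw_k-\bw^*$, $J_k=\sg{\Delta_k}$, and $a_k=\tn{\Delta_k}^\alpha$. Put
\begin{gather*}
c=\theta ML,\qquad B=\delta GM,\qquad\nu=\sigma^\alpha/N^{\alpha/2},\\
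K=4\theta^\alpha\big(C+(\rho+\nu)B^\alpha\big).
\end{gather*}
In the notation of Lemma~\ref{lem:seq}, the claim is $a_k\le A_k$.

\smallskip\noindent\textit{Step 1: A crude bound.}
Apply the mean value theorem to $t\mapsto\langle J_k,\nabla f(\bw^*+t\Delta_k)\rangle$ on $[0,1]$. By \eqref{eq:pd},
\begin{align}\label{eq:mono}
\alpha\langle J_k,\nabla f(\bw_k)\rangle\ge L\|\Delta_k\|_\alpha^\alpha.
\end{align}
H\"older's inequality now gives $\|\Delta_k\|_\alpha\le\frac\alpha L\|\nabla f(\bw_k)\|_\alpha$.
Since $\nabla f(\bw_k)$ is the conditional mean of $\frac1N\sum_n\bg^n_{k,1}$, we have $\tn{\nabla f(\bw_k)}\le\delta G$. Therefore
\begin{align}\label{eq:crude}
\tn{\Delta_k}\le\alpha\theta B/c\qquad\text{for all }k.
\end{align}

\noindent\textit{Step 2: One expansion.}
By \eqref{eq:update} and \eqref{eq:taylor},
\begin{align}\label{eq:expand}
a_{k+1}\le a_k-\alpha\eta_k\E\langle J_k,\tilde\bg_k\rangle+2\eta_k^\alpha\tn{\tilde\bg_k}^\alpha.
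\end{align}

For the last term, let $S_k=(\frac1N\sum_n\|\bar\bg^n_k\|^2)^{1/2}$.
The triangle inequality gives $S_k\le\sum_i\Gamma_{k,i}$, so $\delta\tn{S_k}\le B$.
Let $\bs_k=\tilde\bg_k-\bxi_k$. Averaging over the gains of round $k$ alone,
\begin{align}\label{eq:fading}
\E_h\|\bs_k\|^2=\Big\|\frac1N\sum_n\bar\bg^n_k\Big\|^2+\frac{\sigma^2}NS_k^2\le\Big(1+\frac{\sigma^2}N\Big)S_k^2.
\end{align}
Jensen's inequality yields $\tn{\bs_k}^\alpha\le(1+\nu)B^\alpha$.
The vectors $\bs_k\pm\bxi_k$ have the same law, so \eqref{eq:clarkson} gives
\begin{align}\label{eq:size}
\tn{\tilde\bg_k}^\alpha\le(1+\nu)B^\alpha+C.
\end{align}

In the middle term of \eqref{eq:expand}, independence and unbiasedness let us replace $\tilde\bg_k$ by $M\nabla f(\bw_k)+\bb_k$, where
\begin{align}\label{eq:bias}
\bb_k=\frac1N\sum_{n,i}\big(\nabla f_n(\bw^n_{k,i})-\nabla f_n(\bw_k)\big).
\end{align}
By Assumption~\ref{as:smooth} and \eqref{eq:local}, $\|\bb_k\|\le\lambda\eta_k\sum_{j<i\le M}\Gamma_{k,j}$.
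This sum has at most $M^2/2$ terms, so $\tn{\bb_k}\le\rho B/(2k)$.
Then \eqref{eq:holder} and \eqref{eq:crude} give
\begin{align}\label{eq:cross}
\alpha\eta_k\big|\E\langle J_k,\bb_k\rangle\big|
&\le\frac\alpha2\Big(\frac\alpha c\Big)^{\alpha-1}\frac{\rho\,(\theta B)^\alpha}{k^2}\nonumber\\
&\le2\rho\,(\eta_kB)^\alpha,
\end{align}
because $(\alpha/c)^{\alpha-1}\le(1+\frac1{\alpha-1})^{\alpha-1}\le2$ by Bernoulli's inequality.
Inserting \eqref{eq:mono}, \eqref{eq:size}, and \eqref{eq:cross} into \eqref{eq:expand}, and using $\rho\ge1$, we obtain
\begin{align}\label{eq:rec}
a_{k+1}\le(1-c/k)\,a_k+K/k^\alpha.
\end{align}

\noindent\textit{Step 3: Induction.}
Since $\alpha^\alpha\le4$, \eqref{eq:crude} gives $a_k\le K/c^\alpha$.
By \eqref{eq:base}, the claim holds for $k\le c+1$.
Every later index is $k+1$ for some $k>c$.
There $1-c/k>0$, so \eqref{eq:rec} and \eqref{eq:step} carry $a_k\le A_k$ to $a_{k+1}\le A_{k+1}$.\hfill$\blacksquare$

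\section{Proof of Corollary~\ref{cor:large}}
($a$) Since $a_k\to0$, \eqref{eq:holder} shows that the left side of \eqref{eq:cross} is $o(k^{-2})$.
For large $k$, \eqref{eq:rec} therefore holds with $K=3\theta^\alpha(C+(1+\nu)B^\alpha)$.
Define $A_k$ with this $K$. By \eqref{eq:step}, for large $k$,
\[
a_{k+1}-A_{k+1}\le(1-c/k)(a_k-A_k).
\]
Hence $a_k\le A_k+O(k^{-c})$.
As $c>\alpha-1$, this is eventually at most $\frac43A_k$, which is the claim.

($b$) Testing \eqref{eq:pd} on eigenvectors shows that every eigenvalue of $\nabla^2f$ is at least $L/\alpha$.
So Assumptions~\ref{as:grad} and~\ref{as:pd} hold with exponent $2$, the latter with constant $2L/\alpha$.
Step~1 with exponent $2$, which uses no moment of $\bxi_k$, shows that $m_k=\E\|\Delta_k\|^2$ is bounded.
Now $\Delta_2$ is the sum of $-\theta\bxi_1$ and a vector independent of it, so Fubini's theorem gives $\E\|\bxi_1\|^2<\infty$.

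We may thus run Step~2 with exponent $2$ as well; the lower bound on $c$ served there only to estimate a constant.
With $c'=2c/\alpha$, it gives
\[
m_{k+1}\le(1-c'/k)\,m_k+O(k^{-2}).
\]
Since $\alpha<2$ and $c>\alpha-1$, we can choose $\beta<2$ with $2(\alpha-1)/\alpha<\beta-1<c'$.
Step~3, with $(\beta,c')$ in place of $(\alpha,c)$ and a large enough $K$, gives $m_k=O(k^{1-\beta})$.
Hence $a_k\le\delta^\alpha m_k^{\alpha/2}=o(k^{1-\alpha})$.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:zw}}
Keep the notation of Appendix~A, including \eqref{eq:bias}, with $\bar\bw_k$ in place of $\bw_k$ and
\[
K=4\theta^\alpha\big(C+\nu B^\alpha+2^\alpha(1+D)^\alpha\rho^\alpha B^\alpha\big).
\]
Let $I_k=\{j\ge1:k-D\le j<k\}$ and $\tau_k=\sum_{j\in I_k}1/j$.

\smallskip\noindent\textit{Step 1.}
Unrolling \eqref{eq:zw} shows that $\bw^n_k+\sum_{j\in I_k}\eta_j\bar\bg^n_j$ does not depend on $n$.
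Subtracting the mean over $n$ cannot increase a root mean square, so
\[
\frac1N\sum_n\|\bw^n_k-\bar\bw_k\|\le\sum_{j\in I_k}\eta_jS_j.
\]
By Assumption~\ref{as:smooth}, this adds $\lambda\theta\tau_kB$ to the earlier bound on $\tn{\nabla f(\bar\bw_k)}$, and $M$ times as much to the bound on $\tn{\bb_k}$. Thus
\begin{align}\label{eq:zwcrude}
\tn{\Delta_k}\le\frac{\alpha\theta\rho B}c(1+\tau_k),\quad
\tn{\bb_k}\le\rho B\Big(\tau_k+\frac1{2k}\Big).
\end{align}

\noindent\textit{Step 2.}
Let $k\ge4D$ and $l=k-D$. Then $\tau_k\le\frac{4D}{3k}\le\frac13$ and $\eta_l^\alpha\le(\frac43\eta_k)^\alpha\le2\eta_k^\alpha$.
We have $\Delta_{k+1}=\Delta_k-\bu_k$, where
\[
\bu_k=\frac{\eta_k}N\sum_n\bar\bg^n_k+\frac{\eta_l}N\sum_n(h_{n,l}-1)\bar\bg^n_l+\eta_l\bxi_l.
\]
The gains and interference of round $l$ first affect the UEs in round $k+1$.
They are therefore independent of $\Delta_k$ and of all gradients in $\bu_k$.
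It follows that
\[
\E\langle J_k,\bu_k\rangle=\eta_k\E\langle J_k,M\nabla f(\bar\bw_k)+\bb_k\rangle.
\]
As in \eqref{eq:fading}, averaging $\|\bu_k-\eta_l\bxi_l\|^2$ over those gains gives at most $\eta_k^2S_k^2+\eta_l^2\sigma^2S_l^2/N$. As in \eqref{eq:size}, we conclude that
\[
\tn{\bu_k}^\alpha\le\eta_k^\alpha\big(B^\alpha+2\nu B^\alpha+2C\big).
\]
By \eqref{eq:holder}, \eqref{eq:zwcrude}, and $\alpha(\alpha/c)^{\alpha-1}\le4$,
\begin{align*}
\alpha\eta_k\big|\E\langle J_k,\bb_k\rangle\big|
&\le4\cdot\frac43\Big(\frac{4D}3+\frac12\Big)\frac{(\theta\rho B)^\alpha}{k^2}\\
&\le(8D+3)(\eta_k\rho B)^\alpha.
\end{align*}
Since $8D+5\le4\cdot2^\alpha(1+D)^\alpha$, \eqref{eq:taylor} and \eqref{eq:mono} give \eqref{eq:rec} for all $k\ge4D$.

\smallskip\noindent\textit{Step 3.}
For every $k$,
\[
1+\tau_k\le1+\sum_{j=1}^Dj^{-1/2}\le2\sqrt D\le1+D.
\]
So \eqref{eq:zwcrude} gives $a_k\le K/c^\alpha$, and \eqref{eq:base} settles $k\le c+1$.
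For $k\le4D$, Bernoulli's inequality $c-\alpha+1\le(c/\alpha)^\alpha$ and \eqref{eq:zwcrude} give
\begin{align*}
(c-\alpha+1)k^{\alpha-1}a_k
&\le(4D)^{\alpha-1}\big(2\sqrt D\,\theta\rho B\big)^\alpha\\
&\le4(2D\theta\rho B)^\alpha\le K.
\end{align*}
Every remaining index is $k+1$ with $k>c$ and $k\ge4D$, so \eqref{eq:rec} and \eqref{eq:step} complete the induction.\hfill$\blacksquare$

\end{document}
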